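\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bfi}{\bfseries\itshape}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{\textbf{Echo state networks with few delay lines\\ are universal up to a latency}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to iterated logarithms, how many scalar recurrent signals an echo state network needs in order to be universal when each signal travels along its own delay line. Fix the input and output dimensions, consider the continuous filters that depend on the last $T$ values of a uniformly bounded input, and allow the output to be $\Lambda$ steps late. We show that $O(T/(\Lambda+1)+\log T\,(\log\log T)^3)$ lines, whose lengths are fixed in advance, suffice to approximate all these filters uniformly, for all time and to any accuracy. The networks use any given $C^1$ squashing function and a linear readout, and they have the echo state and the fading memory properties. Their weights and their number of neurons depend on the filter and on the accuracy. Conversely, even arbitrary continuous state-space systems need $\Omega(T/(\Lambda+1)+\log T/\log\log T)$ lines. Ordinary echo state networks need a reservoir matrix of rank at least $T-1$ at every latency, so for $\Lambda\ge T/\log T$ delays produce an exponential saving.
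\end{abstract}

\section{Introduction}

A recurrent network communicates with its own future through a finite number of real signals. Everything that it will ever know about its past inputs has to pass through them. Universality theorems say that any system with fading memory can be imitated when enough of these signals are available. It is then natural to ask how many are needed, and how the answer depends on the way in which they are routed.

The approximation theory of fading memory systems on infinite time intervals goes back to Boyd and Chua \cite{BC}. For the {\bfi echo state networks (ESNs)} of reservoir computing \cite{JH}, which are given by
\begin{equation}\label{esn}
\bx_t=\sigma(A\bx_{t-1}+C\bz_t+\boldsymbol\zeta),\qquad \by_t=W\bx_t,
\end{equation}
universality was proved by Grigoryeva and Ortega \cite{GO}. They approximate the target by a finite-dimensional state-space system and replace its state map by a neural network. The reservoir matrix that comes out of this argument is a product $A=GE$, whose rank is at most the dimension of the intermediate system. Their proof hence separates two resources: the neurons, which evaluate a static map, and the recurrent signals $E\bx_t$, which carry the memory. The second one has recently been studied for low-rank random reservoirs in \cite{JK}.

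Later theorems added the echo state property \cite{GoO}, as well as random weights and error bounds \cite{GGO,LY}. For a general target with memory $T$, these constructions store the last $T$ inputs and hence use a number of signals proportional to $T$. The same is true of the temporal convolutional networks in \cite{HR}. Convolutional networks with a bounded number of channels are universal in the $L^p$ sense \cite{LLS}, but their depth, and with it the total number of signals, is allowed to grow with the accuracy.

Practice suggests that it pays to give different connections different delays. Physical reservoirs are often built around one or several delay loops \cite{App,TL}, and dilated architectures \cite{Wave,Chang} reach $T$ steps into the past with about $\log T$ different delays; see \cite{JLL} for their approximation theory in the linear case. However, reaching $T$ samples is much weaker than computing an arbitrary function of them. Packing the digits of many samples into one number solves the problem for finite alphabets, but it is a discontinuous operation. By the Borsuk--Ulam theorem, any continuous encoding of $[-1,1]^T$ by fewer than $T$ numbers confuses two points at maximal distance. We know of no earlier uniform universality theorem in which the number of transmitted signals is both sublinear in $T$ and independent of the accuracy.

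In this paper we study {\bfi echo state networks with $m$ delay lines},
\begin{equation}\label{desn}
\bx_t=\sigma\Big(\sum_{k=1}^m \mathbf g_k\mathbf e_k^\top\bx_{t-s_k}+C\bz_t+\boldsymbol\zeta\Big),\qquad \by_t=W\bx_t,
\end{equation}
in which the $k$th line carries one scalar $\mathbf e_k^\top\bx_t$ per time step and delivers it $s_k\ge1$ steps later. When all the delays equal one, these are the networks \eqref{esn} with $\operatorname{rank}A\le m$. We allow the answer to be produced with a {\bfi latency} of $\Lambda$ steps. Let $m(T,\Lambda)$ be the least number of lines with which every continuous filter of memory $T$ can be uniformly approximated to any accuracy. Our main result is that, for fixed input and output dimensions and any $C^1$ squashing function,
\begin{equation}\label{law}
c_1\Big(\frac{T}{\Lambda+1}+\frac{\log T}{\log\log T}\Big)\ \le\ m(T,\Lambda)\ \le\ c_2\Big(\frac{T}{\Lambda+1}+\log T\,(\log\log T)^3\Big).
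\end{equation}
In words, {\it lines and latency can be traded for each other, with product proportional to the memory, until only $(\log T)^{1+o(1)}$ lines are left, and no further}. The lower bound holds for all continuous state-space systems. The upper bound is achieved with delays that depend neither on the target nor on the accuracy, by networks with the echo state and the fading memory properties. As in \cite{GO}, all the weights and the number of neurons may depend on the target.

The construction accepts that, at any prescribed time, some input defeats the encoding. We arrange that {\it for every input} this happens only on a sparse set of times, and we repair those failures with the information computed at other times. The network has no clock, so the encoding and the repair must be time-invariant. Several ingredients are classical. Shifted grids come from the superposition theorems of Kolmogorov \cite{Kol} and Ostrand \cite{Ost}. Alternating computation with restoration is the method of von Neumann \cite{vN} and Pippenger \cite{Pip} for unreliable circuits. Our random delays play the role of the random Cayley graphs of Alon and Roichman \cite{AR}, and they are indexed like a Fenwick tree \cite{Fen}. The use of the Borsuk--Ulam theorem for lower bounds on continuous encodings is standard \cite{DHM}.

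The material is organized as follows:
\begin{itemize}
\item Section \ref{sec systems} defines systems with delay lines and adapts to them the internal approximation technique of \cite{GO}.
\item Section \ref{sec lower} proves both lower bounds in \eqref{law} using a single explicit filter.
\item Section \ref{sec transmission} shows how long windows of a signal can be sent through few lines, how failures are repaired, and how many transmissions can share the same lines.
\item Section \ref{sec main} proves the universality theorem. It also shows that, for one special activation function and without requiring the echo state property, $(\log T)^{2+o(1)}$ {\it neurons} suffice at every accuracy, with latency $2T+1$.
\end{itemize}

\section{Reservoir systems with delay lines}\label{sec systems}

\subsection{Notation}

We use the maximum norm $\|\cdot\|$ in finite-dimensional spaces and set $I_n:=[-1,1]^n$. Logarithms are in base two. The constants implicit in $O(\cdot)$ are absolute from now on, unless we say otherwise. A map is called {\bfi smooth} when it is defined on a whole Euclidean space, is of class $C^\infty$, and is bounded. We fix a smooth non-decreasing function $\chi$ that vanishes on $(-\infty,1/2]$ and equals one on $[1,\infty)$. A {\bfi squashing function} is a non-decreasing map $\sigma:\R\to[-1,1]$ with limits $\pm1$ at $\pm\infty$. It acts on vectors componentwise.

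\subsection{Filters and systems}

\paragraph{Filters.} We consider causal and time-invariant filters $U:I_n^{\Z}\to(\R^d)^{\Z}$. Such a filter has the {\bfi fading memory property} when $\bz\mapsto U(\bz)_0$ is continuous for the product topology \cite[Section 2]{GO}. It has {\bfi memory $T$} when
\[
U(\bz)_t=f(\bz_t,\ldots,\bz_{t-T+1})\quad\mbox{for some continuous } f:I_n^T\to\R^d.
\]
Since $I_n^\Z$ is compact, a fading memory filter $U$ is uniformly within $\epsilon$ of a filter of memory $T$ when $T$ is large: it suffices to set the older inputs to zero. We write $T_U(\epsilon)$ for the least $T\ge16$ for which such an approximant exists.

\paragraph{Delay systems.} A {\bfi delay system} with $m$ lines consists of integers $s_1,\ldots,s_m\ge1$, a bounded continuous map $F:\R^m\times I_n\to\R^m$, and a continuous map $h:\R^m\times I_n\to\R^d$. Its equations are
\begin{equation}\label{system}
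\bu_t=(v^1_{t-s_1},\ldots,v^m_{t-s_m}),\qquad \bv_t=F(\bu_t,\bz_t),\qquad \by_t=h(\bu_t,\bz_t),\qquad t\in\Z.
\end{equation}
The network \eqref{desn} is the case
\[
F(\bu,\bz)=E\sigma(G\bu+C\bz+\boldsymbol\zeta),\qquad h(\bu,\bz)=W\sigma(G\bu+C\bz+\boldsymbol\zeta),
\]
where $G$ has columns $\mathbf g_k$ and $E$ has rows $\mathbf e_k^\top$.

The contents of the lines, $\xi_t:=(v^k_{t-i})_{1\le k\le m,\,0\le i<s_k}$, obey an ordinary reservoir equation $\xi_t=\Phi(\xi_{t-1},\bz_t)$. The map $\Phi$ is continuous and preserves a cube, so solutions exist for every input \cite[Theorem 3.1]{GO}. The system has the {\bfi echo state property} when they are unique. We call it {\bfi nilpotent} when, after some fixed number of steps, its state does not depend on the initial state.

\begin{definition}
A delay system {\bfi approximates $U$ within $\epsilon$ with latency $\Lambda$} when
\[
\sup\|\by_{t+\Lambda}-U(\bz)_t\|<\epsilon,
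\]
where the supremum runs over all inputs, all the corresponding solutions, and all $t\in\Z$.
\end{definition}

\subsection{Internal approximation}

The next result allows us to forget about neurons and design general smooth maps. It is a version of the internal approximation step in \cite{GO} with nilpotency in the place of contractivity; nilpotent architectures were used to obtain the echo state property in \cite{GoO}. The proof is in Appendix \ref{app internal}.

\begin{proposition}\label{internal}
Suppose that a nilpotent delay system with smooth maps $(F,h)$ approximates $U$ within $\epsilon$ with latency $\Lambda$. Let $b:=\sup\|F\|+1$ and $\mathcal D:=[-b,b]^m\times I_n$.
\begin{description}
\item[(i)] There is a $\tau\in(0,1)$ such that the same approximation holds for any system with these delays whose solutions satisfy $\|\bv_t\|\le b$ and whose maps are within $\tau$ of $(F,h)$ on $\mathcal D$.
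\item[(ii)] For any $C^1$ squashing function, some echo state network \eqref{desn} with these delays has the echo state and the fading memory properties and approximates $U$ within $\epsilon$ with latency $\Lambda$.
\end{description}
\end{proposition}

\section{Topological obstructions}\label{sec lower}

Both lower bounds come from a filter whose current input says which past input has to be recalled. Let $T\ge2$. For $1\le i<T$ and $1\le j\le n$, choose distinct points $q_{ij}\in[-1,1]$ and smooth functions $\phi_{ij}:\R\to[0,1]$ with disjoint supports and $\phi_{ij}(q_{ij})=1$. The {\bfi selector filter}
\[
U_{\rm sel}(\bz)_t:=\sum_{i=1}^{T-1}\sum_{j=1}^n\phi_{ij}(z_t^1)\,z^j_{t-i}
\]
has memory $T$ and takes values in $[-1,1]$. The zero output has error one, so the following theorem applies to any system that does better than that.

\begin{theorem}\label{lower}
Suppose that a delay system with $m$ lines approximates $U_{\rm sel}$ within $1$ with latency $\Lambda$. Then:
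\begin{description}
\item[(i)] $\sum_{k=1}^m\min\{s_k,\Lambda+1\}\ge n(T-1)$. In particular, $m\ge n(T-1)/(\Lambda+1)$, and an ordinary network \eqref{esn} needs $\operatorname{rank}A\ge n(T-1)$ at every latency.
\item[(ii)] $T\le 8(33m^3)^m$. In particular, $m\ge\log T/(24\log\log T)$ when $T\ge16$.
\end{description}
\end{theorem}

\noindent\textbf{Proof of the theorem.} We use the Borsuk--Ulam theorem \cite{Mat} in this form: a continuous map from $[-1,1]^p$ to $\R^{p'}$, with $p'<p$, takes the same value at $\mathbf a$ and $-\mathbf a$ for some $\mathbf a$ with $\|\mathbf a\|=1$.

\medskip\noindent{\bf (i)} Fix a solution for the zero input up to time $-T$, and continue it with inputs $\mathbf a\in[-1,1]^{n(T-1)}$ at the times $-T+1,\ldots,-1$. Record the values $v^k_t$ with $t<0\le t+s_k\le\Lambda$. There are $\sum_k\min\{s_k,\Lambda+1\}$ of them, and they depend continuously on $\mathbf a$.

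If the inequality fails, then some $\mathbf a$ and $-\mathbf a$ of norm one have the same record. Choose $(i,j)$ such that $|z^j_{-i}|=1$, and continue both solutions with a common input that has $z^1_0=q_{ij}$. By induction they have the same $\bu_0,\ldots,\bu_\Lambda$, and hence the same output at time $\Lambda$. The two targets are $1$ and $-1$, which is a contradiction.

\medskip\noindent{\bf (ii)} We first find a set of times that few line values leave, that is, a F\o lner set for the delays. By (i), $m\ge1$. Let $S^{(j)}$ be the set of sums of at most $j$ delays, with repetitions allowed and $S^{(0)}=\{0\}$. Then $|S^{(j)}|\le(j+1)^m$. If we had $|S^{(j+1)}|>(1+\frac1{2m})|S^{(j)}|$ for all $j<32m^3$, then
\[
(33m^3)^m\ge|S^{(32m^3)}|>2^{16m^2},
\]
which is false. Since $S^{(j)}\cup(S^{(j)}+s_k)\subset S^{(j+1)}$, one of these sets $S$ satisfies
\[
|S|\le(33m^3)^m\quad\mbox{and}\quad|(S+s_k)\setminus S|\le\frac{|S|}{2m}\quad\mbox{for all }k.
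\]
Suppose that $T-1\ge8|S|$. For $1\le i<T$, let $S_i:=\{t\in S: t+i\notin S,\ t+i+\Lambda\notin S\}$. As $\sum_i|S\setminus S_i|\le2|S|^2$, we can fix an $i$ with $|S_i|\ge3|S|/4$.

Given $\mathbf a\in[-1,1]^{S_i}$, take the input whose first component is $a_t$ at the times $t\in S_i$ and $q_{i1}$ at all other times, and whose other components vanish. These inputs agree at negative times, where we fix one solution and then continue it. Record the values $v^k_t$ with $t\in S$ and $t+s_k\notin S$. There are at most $|S|/2<|S_i|$ of them, so some $\mathbf a$ and $-\mathbf a$ of norm one have the same record.

By induction on $t$, the two solutions have the same $(\bu_t,\bz_t)$ at every $t\notin S$. Indeed, each component of $\bu_t$ was either recorded or written at an earlier time outside $S$. Now choose $t\in S_i$ with $|a_t|=1$. The outputs at time $t+i+\Lambda$ coincide, while the targets at time $t+i$ are $a_t$ and $-a_t$. This contradiction shows that $T\le8|S|$.

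Finally, if $T\ge16$ and $m\le\log T$, then $\log(T/8)\ge\frac14\log T$ and $\log(33m^3)\le6\log\log T$. This gives the last claim, which is trivial when $m>\log T$. \quad$\blacksquare$

\section{Transmission of long windows through few lines}\label{sec transmission}

The following device will be used twice. Given an integer $M\ge1$ and a spacing $\Delta>0$, the {\bfi shifted grids} are $\Gamma_i:=\Delta(\Z+i/M)$, for $1\le i\le M$. Let $\lfloor x\rfloor_i$ be the result of rounding $x$ down to $\Gamma_i$, and let $N_i$ be the open neighborhood of $\Gamma_i$ of radius $\Delta/(4M)$. Choose smooth {\bfi cut-offs} $\pi_i:\R\to[0,1]$ that vanish near $\Gamma_i$ and equal one outside $N_i$. Two facts matter. The sets $N_i$ are at distance at least $\Delta/(2M)$ from each other, and any bounded function of $\lfloor x\rfloor_i$ becomes smooth after multiplication by $\pi_i(x)$.

\subsection{Shared lines}

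We first set up a language in which several transmissions can use the same lines. A {\bfi bundle} of size $K$ is a list of delays $(s_1,\ldots,s_K)$, possibly with repetitions. A {\bfi layout} consists of finitely many bundles and a finite sequence of {\bfi steps}. Each step $p$ has a dimension $q_p$ and is assigned to one bundle. The {\bfi load} of a bundle is the sum of the dimensions of its steps.

At each time $t$, step $p$ sends a {\bfi message} $\mu^p_t\in\R^{q_p}$. For each index $j$ of its bundle, it also receives a {\bfi report} $(\omega^{pj}_t,\nu^{pj}_t)\in[0,1]\times\R^{q_p}$. A {\bfi scheme} on the layout specifies each $\mu^p_t$ as a smooth function of $\bz_t$ and of the reports at time $t$ of the steps that precede $p$. An {\bfi observable} is a smooth function of $\bz_t$ and of all the reports at time $t$. None of these functions depends on $t$.

\begin{definition}
An {\bfi $\eta$-run} of a scheme is an input, together with reports and the resulting messages for all $t\in\Z$, such that for each step $p$, whose bundle is $(s_1,\ldots,s_K)$ and has load $q$:
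\begin{description}
\item[(R1)] if $\omega^{pj}_t>0$, then $\|\nu^{pj}_t-\mu^p_{t-s_j}\|\le\eta$;
\item[(R2)] for each $t$, we have $\omega^{pj}_{t+s_j}=1$ for all but at most $q$ indices $j$.
\end{description}
\end{definition}

Thus a report is never misleading, and every message arrives along all but $q$ of the $K$ delays. Sending every message along every delay separately would take $qK$ lines. The next result, proved in Appendix \ref{app sharing}, says that $2K$ are enough.

\begin{proposition}\label{sharing}
Let a scheme, an observable, and $\eta>0$ be given. There is a nilpotent delay system with smooth maps, with two lines of delay $s$ for each entry $s$ of each bundle, such that each of its solutions determines an $\eta$-run and its output is the given observable.
\end{proposition}

\subsection{Estimates and relays}

Let $\bo$ denote either the input $\bz$ or the target output $U(\bz)$, and let $e\in\{n,d\}$ be its dimension. Its {\bfi window} with offset $a$ and length $g$ is $\bo_t[a,g]:=(\bo_{t-a-i})_{0\le i<g}$.

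An {\bfi estimate} of $\bo[a,g]$ with {\bfi precision} $\delta$ is a pair of observables $(w_t,\widehat\bo_t)$, with weight $w_t\in[0,1]$, such that
\[
w_t>0\quad\Longrightarrow\quad\|\widehat\bo_t-\bo_t[a,g]\|\le\delta.
\]
This, and all other statements about estimates, are required to hold in every $\eta$-run for all sufficiently small $\eta$. An estimate of a window is also an estimate of its subwindows. Its {\bfi gap set} is $B:=\{t:w_t<1\}$.

For a function $\varphi$ on $\Z$ and an integer $r\ge1$, define
\[
|\varphi|_r:=\sup_{t\in\Z}\frac1r\sum_{i=0}^{r-1}|\varphi(t+i)|.
\]
We call $|1_B|_r$ the {\bfi gap density at range $r$}. Notice that $|\varphi|_{2r}\le|\varphi|_r\le2|\varphi|_{2r}$, and that a gap density smaller than one at range one means that there are no gaps.

A bundle determines an averaging operator and its multiplier,
\[
\cA\varphi(t):=\frac1K\sum_{j=1}^K\varphi(t-s_j),\qquad \widehat\cA(\theta):=\frac1K\sum_{j=1}^K\exp(-\mathrm i\theta s_j).
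\]
The operator $\cA$ preserves inequalities and does not increase $|\cdot|_r$.

The following lemma is the central point of the construction. When $r$ is comparable with $g$, it sends a window using a message whose dimension does not depend on the length of the window.

\begin{lemma}[Relay]\label{relay}
Consider a step of dimension $2\kappa$ whose bundle has size $K$, load $q$, and delays in $[s_-,s_+]$, where $s_+-s_-<g$. Let $\delta'>0$, and suppose that the preceding steps provide an estimate of $\bo[a,g]$ with precision $\delta:=\delta'/(10\kappa g)$ and gap set $B$. The message of the step can be chosen so as to yield an estimate of $\bo[a+s_+,\,g-(s_+-s_-)]$ with precision $\delta'$ whose gap set $B'$ satisfies
\begin{equation}\label{relay ineq}
1_{B'}\le\cA1_B+\rho,\qquad \rho\ge0,\qquad|\rho|_r\le\frac{e(g+r)}{\kappa r}+\frac{2q}{K}\quad\mbox{for all ranges } r\ge s_+-s_-.
\end{equation}
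\end{lemma}

\noindent\textbf{Proof.} {\it The message.} Take $M=\kappa g$ shifted grids with spacing $\delta'/2$, indexed by the pairs $(l,i)$ with $1\le l\le\kappa$ and $0\le i<g$. For each $l$, round the given estimate $\widehat\bo_t$ by using the grid $(l,i)$ on its entries at lag $a+i$. The rounded window has finitely many possible values, which we number with integers. Let $c_l(t)$ be its number, and let $p_l(t)$ be the product of $w_t$ and of the corresponding cut-offs of all the entries. The message $(p_l(t),\,p_l(t)c_l(t))_{1\le l\le\kappa}$ is smooth.

{\it The new estimate.} Each report $(\omega^j_t,\nu^j_t)$ and each $l$ give a candidate. Let $(\tilde p,\tilde c)$ be the $l$th pair in $\nu_t^j$, and assign to the candidate the weight $\omega^j_t\chi(2\tilde p)$. If this weight is positive, then $\tilde p>1/4$. For small $\eta$, (R1) then gives
\[
p_l(t-s_j)>0\quad\mbox{and}\quad|\tilde c/\tilde p-c_l(t-s_j)|<1/3.
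\]
A smooth function of $(\tilde p,\tilde c)$ therefore recovers the rounded window, which is within $\delta+\delta'/2\le\delta'$ of $\bo_{t-s_j}[a,g]$. The latter contains $\bo_t[a+s_+,g-(s_+-s_-)]$, and we keep only those entries.

Let $\Sigma$ be the sum of the weights of the candidates. The new weight is $\chi(\Sigma)$. The new value is the weighted mean of the candidates when $\Sigma\ge1/2$, extended smoothly. This is an estimate with precision $\delta'$. Its weight is one as soon as $\omega^j_t=1$ and $p_l(t-s_j)=1$ for some $j$ and $l$.

{\it The gaps.} Let $\mathcal C:=\{t\notin B:p_l(t)<1\mbox{ for all }l\}$. If $t\in B'$, then for every $j$ either $t-s_j\in B\cup\mathcal C$ or $\omega^j_t<1$. Averaging over $j$ gives $1_{B'}\le\cA1_B+\rho$ with
\[
\rho(t):=\cA1_{\mathcal C}(t)+\frac1K\,\#\{j:\omega^j_t<1\}.
\]
The reports received during $r$ consecutive times were sent during at most $2r$ times. By (R2), the second term contributes at most $2q/K$ to $|\rho|_r$.

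It remains to bound $\mathcal C$. If $t\in\mathcal C$ and $1\le l\le\kappa$, then for some $i$ an entry of $\widehat\bo_t$ at lag $a+i$ lies in $N_{(l,i)}$. As $w_t=1$, the corresponding component of the true sample $\bo_{t-a-i}$ is within $\delta$ of $N_{(l,i)}$. Charge the pair $(t,l)$ to that component of that sample. The sets $N_{(l,i)}$ are more than $2\delta$ apart, so the value of the component determines $(l,i)$, and its time then determines $t$. Hence nothing is charged twice. The windows at $r$ consecutive times involve at most $e(g+r)$ scalar components, so $\kappa r\,|1_{\mathcal C}|_r\le e(g+r)$. \quad$\blacksquare$

\medskip

We call the bound on $|\rho|_r$ in \eqref{relay ineq} the {\bfi loss} of the relay at range $r$. If $r\le g$, the loss is at most $\tau$ provided that
\begin{equation}\label{cost}
\kappa\ge\frac{4eg}{r\tau}\qquad\mbox{and}\qquad K\ge\frac{4q}{\tau}.
\end{equation}
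These conditions do not involve the precision.

\subsection{Doubling and repair}

Fix the constants $\lambda:=1/32$, $\Theta:=3\pi/\lambda$, and $\beta:=2^{-23}$. We say that a bundle is {\bfi $(k,j)$-mixing} when its delays lie in $[1,2^k]$ and
\[
|\widehat\cA(\theta)|\le\lambda\quad\mbox{whenever}\quad\Theta2^{-k}\le|\theta|\le\min\{\pi,\Theta2^{j-k}\}.
\]
The size that this requires depends only on the number $j$ of octaves (see Appendix \ref{app mixing}).

\begin{lemma}\label{mixing}
There is an absolute constant $c_0$ such that, for all integers $k,j\ge1$ and $K\ge c_0j$, a $(k,j)$-mixing bundle of size $K$ exists.
\end{lemma}

\begin{proposition}\label{operations}
The following operations reach any prescribed precision if the initial precision is small enough.
\begin{description}
\item[(i) Doubling.] Consider one relay with loss at most $\beta$ at range $r$, on a bundle whose delays all equal $g$. It turns an estimate of $\bo[a,g]$ with gap density at most $\gamma$ at range $r$ into an estimate of $\bo[a,2g]$ with gap density at most $2\gamma+\beta$ at range $r$.
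\item[(ii) Repair.] Let $r=2^\ell$, $g\ge4r$, and $\ell=k_1>\cdots>k_J>k_{J+1}=0$. Consider $J$ successive relays, each with loss at most $\beta/(4J)$ at range $r$, the $i$th one on a $(k_i,k_i-k_{i+1})$-mixing bundle. They turn an estimate of $\bo[a,g]$ with gap density at most $16\beta$ at range $r$ into an estimate of $\bo[a+2r,g-2r]$ with gap density at most $\beta$ at range $r$. When $\ell=0$, no relay is needed.
\end{description}
\end{proposition}

\noindent\textbf{Proof.} {\bf (i)} The relay gives an estimate of $\bo[a+g,g]$ with gap density at most $\gamma+\beta$. Concatenate it with the original estimate and multiply the two weights.

\medskip\noindent{\bf (ii)} If $\ell=0$, there are no gaps to begin with. Let $\ell\ge1$. Since $\sum_i2^{k_i}\le2r$, the final window contains $\bo[a+2r,g-2r]$. Let $\Pi$ be the product of the $J$ averaging operators. Iterating \eqref{relay ineq}, the final gap set $B'$ satisfies
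\[
1_{B'}\le\Pi1_B+\rho,\qquad\rho\ge0,\qquad|\rho|_r\le\beta/4.
\]
The frequency bands of the bundles are adjacent, and all the multipliers are bounded by one. Hence $|\widehat\Pi(\theta)|\le\lambda$ for $\Theta/r\le|\theta|\le\pi$.

Fix an interval $I$ of $r$ times. On $I$ we have $\Pi1_B=\Pi1_{B_0}$, where $B_0$ is the part of $B$ in an interval of $3r$ times, so that $|B_0|\le48\beta r$. The Fourier transform of $1_{B_0}$ is bounded by $|B_0|$. Splitting Parseval's integral at $|\theta|=\Theta/r$, we get
\[
\sum_{t\in\Z}|\Pi1_{B_0}(t)|^2\le\lambda^2|B_0|+\frac{\Theta}{\pi r}|B_0|^2\le(\lambda^2+4608\beta)\,48\beta r\le\frac{\beta r}{8}.
\]
Thus $\Pi1_B\ge1/2$ at no more than $\beta r/2$ points of $I$. Also, $\rho\ge1/2$ at no more than $\beta r/2$ points of $I$. Every point of $B'\cap I$ is of one of these two types. \quad$\blacksquare$

\section{Echo state networks with few delay lines as universal approximants}\label{sec main}

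We now assemble these operations. The network first builds estimates of longer and longer windows of the input. At the times when it knows the longest one, it computes a whole block of outputs. It then repairs the estimate of the outputs at shorter and shorter ranges, until no gap is left.

\begin{theorem}\label{main}
There is an absolute constant $c$ with the following property. For all integers $n,d\ge1$, $T\ge16$, and $\Lambda\ge0$, there exist delays $s_1,\ldots,s_m$, which depend only on these four numbers, with
\begin{equation}\label{upper}
m\le c\Big(\frac{nT}{\Lambda+1}+(n+d)\log T\,(\log\log T)^3\Big),
\end{equation}
and such that the following holds. Let $U:I_n^\Z\to(\R^d)^\Z$ be a filter of memory $T$, let $\sigma$ be a $C^1$ squashing function, and let $\epsilon>0$. Then some echo state network \eqref{desn} with these delays and with activation $\sigma$ has the echo state and the fading memory properties and approximates $U$ within $\epsilon$ with latency $\Lambda$.

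Consequently, any fading memory filter $U$ is approximated within $2\epsilon$ with latency $\Lambda$ by such a network, with $T=T_U(\epsilon)$ in \eqref{upper}.
\end{theorem}

\begin{remark}\normalfont
The theorem counts the signals that are written and read at each time. The total content $\sum_ks_k$ of the lines is still at least $n(T-1)$, by Theorem \ref{lower}. The lines carry real numbers whose required resolution becomes finer as $T$ and $1/\epsilon$ grow, so no robustness to a fixed level of noise is claimed. Only the delays are fixed in advance: we do not claim that training the readout alone is enough.
\end{remark}

\noindent\textbf{Proof of the theorem.} Let $R=2^L$ be the largest power of two that does not exceed $\min\{T,1+\Lambda/6\}$. Let $g_L$ be the power of two in $[3T,6T)$, and define
\[
g_\ell:=\max\{2^\ell,\,4^{\ell-L}g_L\}\quad(0\le\ell\le L),\qquad V:=g_L/R.
\]
The $g_\ell$ are powers of two with $g_\ell\le4g_{\ell-1}$, and
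\begin{equation}\label{schedule}
\frac{g_\ell}{2^\ell}=\max\{1,V2^{\ell-L}\},\qquad\sum_{\ell=0}^L\frac{g_\ell}{2^\ell}\le L+1+2V,\qquad V\le12+\frac{72T}{\Lambda+1}.
\end{equation}

\medskip\noindent{\bf Collecting the input.} The pair $(1,\bz_t)$ is an exact estimate of $\bz[0,1]$ without gaps. Doubling at range one creates no gaps, because $\beta<1$. Repeating it, we obtain an estimate of $\bz[0,g_0]$ without gaps.

Now let $1\le\ell\le L$ and $r=2^\ell$. Suppose that we have an estimate of $\bz[a,g_{\ell-1}]$ with gap density at most $\beta$ at range $r/2$. Three doublings give an estimate of $\bz[a,8g_{\ell-1}]$ with gap density at most $15\beta$ at range $r/2$, and hence at range $r$. We have
\[
8g_{\ell-1}\ge4r\quad\mbox{and}\quad 8g_{\ell-1}-2r\ge4g_{\ell-1}\ge g_\ell.
\]
A repair therefore yields an estimate of $\bz[a+2r,g_\ell]$ with gap density at most $\beta$ at range $r$. At the end we have an estimate of $\bz[4(R-1),g_L]$ with gap density at most $\beta$ at range $R$.

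\medskip\noindent{\bf Applying the filter.} Since $g_L\ge2R+T$, this window of the input determines $U(\bz)[4(R-1),2R]$. Apply a smooth Lipschitz approximation of the map $f$ that defines $U$ to the $2R$ relevant subwindows. This gives an estimate of $U(\bz)[4(R-1),2R]$ with the same gap set. Its precision is as good as we wish if the previous one is good enough. No step is used here.

\medskip\noindent{\bf Distributing the output.} For $\ell=L-1,\ldots,0$ and $r=2^\ell$, suppose that we have an estimate of $U(\bz)[a,4r]$ with gap density at most $\beta$ at range $2r$. Its gap density at range $r$ is at most $2\beta$. A repair yields an estimate of $U(\bz)[a+2r,2r]$ with gap density at most $\beta$ at range $r$.

The last estimate has gap density at most $\beta$ at range one, so it has no gaps. Its offset is $6(R-1)\le\Lambda$. If this inequality is strict, we relay its most recent entry, with loss at most $\beta$ at range one, on a bundle whose delays all equal $\Lambda-6(R-1)$. We obtain an estimate of $U(\bz)[\Lambda,1]$ without gaps, that is, an observable that is close to $U(\bz)_{t-\Lambda}$ at all times.

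\medskip\noindent{\bf Choosing the bundles.} Each doubling, and the last relay, gets a bundle of its own. By \eqref{cost} and \eqref{schedule}, their total size is $O(n(L+V)+d)$. If $L=0$ nothing else is needed, so assume that $L\ge1$.

Consider first the repairs of the input with $g_{\ell-1}>2^{\ell-1}$. By \eqref{schedule} there are at most $\log V$ of them. Each one is carried out with $J=1$ on its own $(\ell,\ell)$-mixing bundle. By \eqref{cost} and Lemma \ref{mixing}, a size $O(ng_{\ell-1}/2^{\ell-1}+L)$ is enough. Since $L\log V\le V+L\log L$, their total size is $O(n(L+V)+L\log L)$.

All the remaining repairs start from a window of length $g=4r$, and there are at most two of them for each $\ell$. They share their bundles. For $1\le k\le L$, let $k^*$ be the largest power of two that divides $k$, and introduce one $(k,k^*)$-mixing bundle $\mathcal B_k$. A repair at range $2^\ell$ uses the chain
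\[
k_1:=\ell,\qquad k_{i+1}:=k_i-k_i^*,
\]
and its $i$th relay is assigned to $\mathcal B_{k_i}$. The chain removes the binary digits of $\ell$ one at a time, so it has at most $Q:=1+\lfloor\log L\rfloor$ relays.

We ask each of these relays for a loss of at most $\beta/(4Q)$. By \eqref{cost}, a dimension $O((n+d)Q)$ is enough. An index $k$ appears in the chain of $\ell$ only if $k\le\ell<k+k^*$. Hence $\mathcal B_k$ serves at most $2k^*$ steps, and its load is $O((n+d)Qk^*)$. A size $O((n+d)Q^2k^*)$ then satisfies both \eqref{cost} and Lemma \ref{mixing}. There are $Q$ possible values of $k^*$, and each of them contributes at most $L$ to $\sum_{k\le L}k^*$. The shared bundles therefore have total size $O((n+d)LQ^3)$.

As $L\le\log T$, the sum of all the sizes is at most a constant times the bracket in \eqref{upper}.

\medskip\noindent{\bf Conclusion.} The layout that we have described depends only on $n$, $d$, $T$, and $\Lambda$. Given $U$ and $\epsilon$, prescribe the final precision $\epsilon/2$ and determine the earlier precisions backwards, using Lemma \ref{relay} and the approximation of $f$. Then choose the messages in their natural order. Finally, choose $\eta$ small enough for the finitely many relays involved.

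Proposition \ref{sharing} gives a nilpotent delay system with smooth maps that approximates $U$ within $\epsilon$ with latency $\Lambda$ and that satisfies \eqref{upper}. Part (ii) of Proposition \ref{internal} turns it into the required echo state network. The last statement of the theorem follows from the definition of $T_U(\epsilon)$. \quad$\blacksquare$

\medskip

Theorems \ref{lower} and \ref{main} together give the law announced in the introduction.

\begin{corollary}
Fix $n$, $d$, and a $C^1$ squashing function. The inequalities \eqref{law} hold for all $T\ge16$ and $\Lambda\ge0$, with positive constants that depend only on $n$ and $d$. In particular:
\begin{description}
\item[(i)] If $\Lambda+1\le T/(\log T\,(\log\log T)^3)$, then $m(T,\Lambda)$ is within constant factors of $T/(\Lambda+1)$.
\item[(ii)] If $\Lambda\ge T/\log T$, then $m(T,\Lambda)=(\log T)^{1+o(1)}$ as $T\to\infty$.
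\end{description}
This is so whether or not the delays are allowed to depend on the filter and on the accuracy.
\end{corollary}

For example, if $U$ forgets exponentially fast, then $T_U(\epsilon)$ is at most a multiple of $\log(1/\epsilon)$, and $(\log\log(1/\epsilon))^{1+o(1)}$ lines suffice with latency $T_U(\epsilon)$.

The static map in our construction has few variables. With a suitable activation function, of the type introduced by Maiorov and Pinkus \cite{MP}, this also bounds the number of neurons (see Appendix \ref{app neurons}).

\begin{corollary}\label{neurons}
There is a $C^\infty$ squashing function $\sigma_*$ with the following property. For every filter $U$ of memory $T\ge16$ and every $\epsilon>0$, some network \eqref{desn} with activation $\sigma_*$ and
\[
O\big((n+d)^2(\log T)^2(\log\log T)^6\big)
\]
neurons approximates $U$ within $\epsilon$ with latency $2T+1$.
\end{corollary}

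In this corollary all the solutions of the network are accurate, as in \cite[Theorem 4.1]{GO}, but we do not claim that they are unique. By Theorem \ref{lower}, an ordinary network \eqref{esn} needs at least $n(T-1)$ neurons for the same task, with any continuous squashing function and any latency.

\section{Appendices}

\subsection{Proof of Proposition \ref{internal}}\label{app internal}

Let $M_0$ be a number of steps after which the state of $(F,h)$ is independent of the initial state.

\medskip\noindent{\bf (i)} A solution $\xi'$ of the perturbed system stays in the cube of radius $b$ and satisfies $\|\xi'_t-\Phi(\xi'_{t-1},\bz_t)\|\le\tau$. By uniform continuity, if $\tau$ is small then $\xi'_t$ is uniformly close to the result of applying $M_0$ exact steps to $\xi'_{t-M_0}$. By nilpotency, that result is the exact state $\xi_t$. Hence the outputs are uniformly close too. The claim follows because the definition of approximation involves a strict inequality.

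\medskip\noindent{\bf (ii)} Call a network a linear combination, with vector coefficients, of functions $x\mapsto\sigma(\mathbf a^\top x+a_0)$. We use van Nuland's theorem \cite[Theorem 2.1]{Nul}: if $\sigma$ is continuous, non-constant, and has finite limits at $\pm\infty$, then every continuous function on $\R^p$ that vanishes at infinity is a uniform limit of networks on all of $\R^p$.

Multiply $(F,h)$ by a smooth compactly supported function with values in $[0,1]$ that equals one near $\mathcal D$, and call the result $\Psi$. Choose a compactly supported mollifier $\phi$ such that $\Psi*\phi$ is $C^1$-close to $\Psi$. If a network $\mathcal N$ is uniformly close enough to $\Psi$, then $\mathcal N*\phi$ is $C^1$-close to $\Psi*\phi$.

The Riemann sums of $\mathcal N*\phi$ are combinations of translates of $\mathcal N$, so they are networks. They converge uniformly on $\R^{m+n}$, since $\mathcal N$ is bounded and uniformly continuous. Their derivatives converge uniformly on $\mathcal D$, since $\sigma$ is $C^1$. We have thus found a network $(F',h')$ that is as close as we wish to $\Psi$, both uniformly on $\R^{m+n}$ and in $C^1(\mathcal D)$.

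In particular $\|F'\|\le b$ everywhere, so that (i) applies. On the cube of radius $b$, the $M_0$-step state map of $F'$ is $C^1$-close to that of $F$, uniformly in the inputs. The latter has zero derivative with respect to the state. We can therefore ensure that the former is a contraction with constant $1/2$. All solutions lie in that cube, so they are unique. Moreover, for each $j$ the state is within $2b\,2^{-j}$ of a continuous function of the last $jM_0$ inputs. This gives the fading memory property. \quad$\blacksquare$

\subsection{Proof of Proposition \ref{sharing}}\label{app sharing}

Fix a bundle $(s_1,\ldots,s_K)$ with load $q$, and let $\mu^1,\ldots,\mu^P$ be the messages of its steps, in their order. Take $K$ shifted grids with spacing $\eta$. We describe the two lines of delay $s_j$.

{\it Writing.} Messages are bounded, so each rounded message $\lfloor\mu^p\rfloor_j$ has finitely many possible values. Number them with integers $c_p\in\{1,\ldots,H\}$, using a common bound $H$. Let $\vartheta_p$ be $2P$ times the product of the values of $\pi_j$ at all the entries of $\mu^1,\ldots,\mu^p$. Then $2P\ge\vartheta_1\ge\cdots\ge\vartheta_P\ge0$. Set
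\[
\alpha_p:=\chi(\vartheta_p-2p+2),\qquad\alpha'_p:=\chi(\vartheta_p-2p+1),
\]
and write on the two lines the numbers
\[
X:=\sum_{p=1}^P\alpha_pc_p(4H)^{-p},\qquad Y:=\sum_{p=1}^P\alpha'_p.
\]
They are smooth, since $\alpha_p$ vanishes near the discontinuities of $c_p$. The number $X$ holds the digits, and $Y$ says how many of them can be trusted.

{\it Reading.} The weight of the $p$th report is $\chi(Y-p+1)$. If $\alpha_1=\cdots=\alpha_p=1$, then
\[
X\in\sum_{i\le p}c_i(4H)^{-i}+\big[0,(4H)^{-p}/3\big].
\]
These closed intervals are disjoint for different $(c_1,\ldots,c_p)$. We take as the value of the report a smooth function of $X$ that, on each of them, equals the vector numbered $c_p$. There are two cases.
\begin{itemize}
\item If $\vartheta_p\ge2p$, then $\alpha_i=\alpha_i'=1$ for all $i\le p$, and the report is $(1,\lfloor\mu^p\rfloor_j)$.
\item If $\vartheta_p<2p$, then $\alpha_i=\alpha'_i=0$ for all $i>p$. If the weight is positive, then $Y>p-1$, so $\alpha'_p>0$ and $\vartheta_p>2p-1$. It follows that $\alpha_1=\cdots=\alpha_p=1$, and the value is again $\lfloor\mu^p\rfloor_j$.
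\end{itemize}
This proves (R1). Each of the $q$ scalar entries of the messages lies in at most one of the sets $N_j$. Hence $\vartheta_P=2P$ for all but at most $q$ indices $j$, which proves (R2). The two cases also show that {\it the $p$th report depends only on $\mu^1,\ldots,\mu^p$}.

The map $F$ reads all the reports from $\bu_t$, computes the messages according to the scheme, and writes all the pairs $(X,Y)$. The map $h$ reads the reports and evaluates the observable. Both maps are smooth, and we have seen that every solution gives an $\eta$-run.

Finally, start the system at time zero with arbitrary line contents, and let $s$ be the largest delay. The first message of the scheme depends only on $\bz_t$. By the statement in italics and induction, the $p$th message of the scheme is independent of the initial contents for $t\ge(p-1)s$. There are finitely many steps, so the system is nilpotent. \quad$\blacksquare$

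\subsection{Proof of Lemma \ref{mixing}}\label{app mixing}

Draw the delays independently and uniformly from $\{1,\ldots,2^k\}$. For $\theta$ in the required band, summing a geometric series gives
\[
|\mathbb E\,\widehat\cA(\theta)|\le\frac{\pi}{2^k|\theta|}\le\frac\lambda3.
\]
Hoeffding's inequality \cite{Hoe}, applied to the real and the imaginary parts, shows that $\widehat\cA(\theta)$ deviates from its mean by more than $\lambda/3$ with probability at most $4\exp(-K\lambda^2/72)$. The function $\widehat\cA$ is $2^k$-Lipschitz, so it is enough to control it on a net of the band with mesh $\lambda2^{-k}/3$. Such a net has $O(2^j)$ points. A union bound finishes the proof when $K\ge c_0j$ and $c_0$ is large. \quad$\blacksquare$

\subsection{Proof of Corollary \ref{neurons}}\label{app neurons}

{\it The activation.} We follow the idea of \cite{MP}. List the polynomials $P_1,P_2,\ldots$ with rational coefficients, and choose $\gamma_k>0$ so that $x+\gamma_kP_k(x)$ has positive derivative on $[-1,1]$. For $|x|\le1$, let $\sigma_*(x):=x/2$, and let $\sigma_*(4k+x)$ be an increasing affine function of $x+\gamma_kP_k(x)$. Choose these affine functions so that the ranges are disjoint subintervals of $(1/2,1)$ that increase to one, and interpolate to a $C^\infty$ squashing function. On $[-1,1]$, each $P_k$ is a linear combination of $\sigma_*(4k+x)$, $\sigma_*(x)$, and $\sigma_*(1)$. Hence three neurons approximate any continuous function on any compact interval to any accuracy.

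{\it Delays of at least two.} Put $\mathbf Z_t:=(\bz_t,\bz_{t-1})$. Then $U(\bz)_t$ is a continuous function of $\mathbf Z_t,\mathbf Z_{t-2},\ldots,\mathbf Z_{t-2(T-1)}$. Apply to this function the proof of Theorem \ref{main}, with input dimension $2n$ and latency $T$. We get a nilpotent system $(F,h)$ with $m=O((n+d)\log T(\log\log T)^3)$ lines. If we double all its delays and feed it with $\mathbf Z$, it runs separately on the even and on the odd times, and it approximates $U$ within $\epsilon$ with latency $2T$.

{\it Two layers.} Let $D:=m+2n$, and let $b$, $\mathcal D$, and $\tau$ be as in Proposition \ref{internal}. By Kolmogorov's theorem \cite{Kol}, each component of $(F,h)$ can be written on $\mathcal D$ as
\[
\sum_{i=0}^{2D}\psi_i\Big(\sum_{j=1}^D\varphi_{ij}(x_j)\Big),
\]
with continuous univariate functions, the inner ones $\varphi_{ij}$ being common to all the components. Extend each $\varphi_{ij}$ continuously by constants outside its interval. The formula then gives $(F,h)$ composed with the coordinatewise projection onto $\mathcal D$.

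First replace each outer function by three neurons that are accurate on a neighborhood of the range of its argument. Since $\sigma_*$ is bounded, this fixes a compact interval that contains all possible line values. Then replace each inner function by three neurons that are accurate on that interval and on its original domain. If the approximations are good enough, all solutions satisfy $\|\bv_t\|\le b$ and the new maps are within $\tau$ of $(F,h)$ on $\mathcal D$. Part (i) of Proposition \ref{internal} then applies on the even and on the odd times.

{\it Timing.} Evaluate the inner neurons at time $t$ and the outer ones at time $t+1$. A line of delay $s\ge2$ becomes a connection of delay $s-1$ from the outer to the inner neurons. The inner neurons for $\bz_{t-1}$ read the input directly and reach the outer ones with delay two. The result is a network of the form \eqref{desn} with $O(D(D+d))$ neurons and latency $2T+1$. \quad$\blacksquare$

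\end{document}
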